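# Limits of Adaptivity of Deep Neural Features for Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep feature instrumental variable (DFIV) regression estimates a structural function by penalized least squares on its conditional mean given the instrument. We determine the best rate this principle can achieve, over all hypothesis classes and all regularizers. The target lies in a spatially inhomogeneous Besov ball $B^s_{p,q}([0,1]^d)$ with $p<2$, the joint density of covariate and instrument is bounded, and a two-sided link condition of order $\gamma$ holds. With Stage 1 solved exactly and $\Delta=d(1/p-1/2)$, the best worst-case squared error is, up to a logarithm,
$$
n^{-\frac{s-\Delta}{s-\Delta+\gamma}\cdot\frac{2s+4\gamma/p}{2s+4\gamma/p+d}} .
$$
This is polynomially faster than every fixed-feature method, but polynomially slower than the minimax rate. The lower bound also applies to the posterior of every prior chosen independently of the operator. It survives oracle tuning, and it holds along a subsequence at one fixed distribution. We further determine the trade-off between projected and full error: no least squares method is optimal for the first while attaining the best least squares rate for the second. A second stage built on dual instruments is minimax optimal for both, up to logarithms.

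## 1 Introduction

In nonparametric instrumental variable (NPIV) regression, an outcome $Y$, an endogenous covariate $X$ and an instrument $Z$ satisfy
$$
Y=f_{\rm str}(X)+\xi,\qquad \mathbb E[\xi\mid Z]=0 .
$$
The structural function solves the ill-posed equation $Tf_{\rm str}=\mathbb E[Y\mid Z]$, where $Tf=\mathbb E[f(X)\mid Z]$. Two-stage methods such as DeepIV (Hartford et al., 2017) and DFIV (Xu et al., 2021) learn the action of $T$ in Stage 1. In Stage 2 they aim to solve
$$
\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\big(y_i-Tf(z_i)\big)^2+R(f) \tag{1}
$$
for a hypothesis class $\mathcal F$ and a regularizer $R$.

Kim et al. (2025) proved that DFIV is nearly minimax optimal over Besov balls with $p\ge2$. In that range, fixed features are also optimal given enough Stage 1 data. The case for learning Stage 2 features rests on $p<2$, where the target may have isolated spikes. There, Kim et al. obtain optimality under an additional *extended reverse link condition*. We show that their hypotheses can hold together only if the problem is well-posed. This leaves the central question open: do learned features give optimal spatial adaptation in an ill-posed IV problem?

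We show that learned features recover only part of the gap between fixed features and the optimum, and we compute that part. The obstruction lies in the criterion (1), so no change of architecture or regularizer removes it. Put $t=s-\Delta$ and
$$
e(u)=\frac{t}{t+\gamma}\cdot\frac{2u}{2u+d}.
$$

**Table 1.** Exponents $\kappa$ of the worst-case squared $L^2$ error $n^{-\kappa}$, up to logarithms, for $p<2$ and exact Stage 1. They increase strictly from top to bottom. The two middle rows are new. The example is $d=\gamma=s=p=q=1$.

| Estimators | Exponent | Example |
|---|---|---|
| Fixed features | $\kappa_{\rm lin}=e(t+\gamma)$ | $1/4$ |
| Least squares with optimal projected error | $\kappa_{\rm proj}=e(s+\gamma)$ | $4/15$ |
| Least squares, best class and regularizer | $\kappa_{\rm LS}=e(s+2\gamma/p)$ | $2/7$ |
| All estimators | $\kappa_{\rm opt}=\frac{2s}{2s+2\gamma+d}\wedge\frac{t}{t+\gamma}$ | $1/3$ |

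**Our contributions.**

- We prove that every estimator of the form (1), and every posterior, has worst-case error at least $n^{-\kappa_{\rm LS}}$ (Theorem 3.2, Corollary 3.3). No convexity, separability or complexity condition is placed on the class, regularizer or prior. The failure also occurs at a distribution that does not change with $n$ (Theorem 3.4).
- We construct an undersmoothed sparse class that attains $\kappa_{\rm LS}$. Varying its size traces the entire frontier of achievable projected and full errors (Theorem 3.5).
- We show that DFIV with a learned Stage 1 still beats all fixed-feature methods without the extended link condition (Proposition 4.1). We also show that the remaining gap is closed by changing the Stage 2 criterion (Proposition 4.2).

Section 2 defines the model and the estimators. Section 3 gives the lower and upper bounds, Section 4 the separations, and Section 5 a sketch of the main argument. Complete proofs are in the appendix.

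### 1.1 Comparison with Existing Works

**Rates for NPIV and inverse problems.** Optimal rates under homogeneous smoothness are known for sieves (Chen and Reiss, 2011), kernels (Meunier et al., 2024) and networks (Kim et al., 2025; Kang et al., 2026). For $p<2$ and a known operator, the exponents $\kappa_{\rm lin}$ and $\kappa_{\rm opt}$ belong to the wavelet theory begun by Donoho (1995); see also Cohen et al. (2004).

A common way to analyze (1), or a posterior, is to bound the projected error and then apply a stability inequality (Chen and Pouzo, 2012; Knapik and Salomond, 2018; Abraham and Deo, 2023). On our classes this gives $\kappa_{\rm proj}$. We show that the resulting loss is a property of the estimators and cannot be removed by a better analysis. Klemelä and Mammen (2010) replace least squares by a criterion involving the inverse operator. Our results identify a setting where least squares must be replaced.

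**Limitations of least squares.** Least squares over a prescribed class can be suboptimal for prediction (Birgé and Massart, 1993; Chatterjee, 2014). Zhang et al. (2017) give prediction lower bounds for local minima under coordinate-separable penalties. Those failures are repaired by global minimization over a better class. Ours holds for global minimizers over every class.

The mechanism we use is regularization bias, familiar from partial splines (Rice, 1986) and debiased inference (Zhang and Zhang, 2014; Chernozhukov et al., 2018). The two usual remedies, undersmoothing and orthogonalization, come from that literature. We show that in NPIV they lead to different polynomial rates. The closest impossibility result in spirit is that of Robins and Ritov (1997), for likelihood-based methods that ignore a known propensity score. In our setting the known operator does enter the likelihood, and the method still cannot use it fully.

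## 2 Background and Least Squares Rules

### 2.1 Instrumental Variable Regression

Let $X$ and $Z$ take values in $[0,1]^d$, and write $Y=Tf_{\rm str}(Z)+\eta$, so that $\mathbb E[\eta\mid Z]=0$. Stage 1 uses $m$ samples of $(X,Z)$. Stage 2 uses $n$ independent samples $(y_i,z_i)$ of $(Y,Z)$. The symbol $\|\cdot\|$ denotes the $L^2$ or Euclidean norm. The empirical inner product and norm at $z_1,\dots,z_n$ are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. We call $\|T(\hat f-f_{\rm str})\|^2$ the *projected error* and $\|\hat f-f_{\rm str}\|^2$ the *full error*.

**Besov spaces.** Fix $0<p<2$, $0<q\le\infty$ and $s>\Delta=d(1/p-1/2)$, and let $t=s-\Delta$. Let $\{\psi_{jl}:j\ge0,\ l\in I_j\}$ be a sufficiently regular orthonormal wavelet basis of the cube (Cohen et al., 1993), arranged so that $\psi_{00}=1$. Then $|I_j|\asymp2^{jd}$ and $\sum_l|\psi_{jl}|\lesssim2^{jd/2}$. With $f_j=(\langle f,\psi_{jl}\rangle)_{l\in I_j}$, set
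$$
\|f\|_{B^s_{p,q}}=\big\|\big(2^{j(s-\Delta)}\|f_j\|_p\big)_{j\ge0}\big\|_{\ell^q},\qquad
\|f\|_{-\gamma}^2=\sum_j2^{-2\gamma j}\|f_j\|^2 .
$$
These are equivalent to the usual Besov quasi-norm and to the dual norm of $H^\gamma([0,1]^d)$.

**Assumption 1.** We have $\|f_{\rm str}\|_{B^s_{p,q}}\le1$, and $\eta$ is $1$-subgaussian given $Z$. The variables $X$ and $Z$ are uniform, with joint density at most $C_T$.

**Assumption 2** (link condition). For all $f\in L^2$, $\;C_T^{-1}\|f\|_{-\gamma}\le\|Tf\|\le C_T\|f\|_{-\gamma}$.

Assumption 2 is the two-sided condition of Chen and Reiss (2011). A bounded density makes $T$ Hilbert–Schmidt, so the assumptions force $\gamma>d/2$. We treat every such $\gamma$. Let $\mathcal P$ be the set of distributions satisfying both assumptions, for a fixed and sufficiently large $C_T$. Constants may depend on $d,s,p,q,\gamma,C_T$ and the basis.

Following Kim et al. (2025), $T$ has *maximal smoothness* if it maps the unit ball of $B^s_{p,q}$ into a fixed ball of a Besov space of smoothness $s+\gamma$ that embeds compactly in $L^2$.

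### 2.2 DFIV and Least Squares Rules

DFIV computes $\hat Tf$ by regressing $f(X)$ on $Z$ with one network, and then solves (1) over a second network class with $\hat T$ in place of $T$. To isolate the limits of Stage 2, we give it the exact operator. Let $L(f)=\|y-Tf\|_n^2$.

**Definition 2.1.** A *least squares rule* is one of the following.

1. A nonempty class $\mathcal F\subset L^2$ with a regularizer $R:\mathcal F\to[0,\infty)$. Its output is any measurable choice of $\hat f\in\mathcal F$ such that $L(\hat f)+R(\hat f)\le\inf_{\mathcal F}(L+R)+1/n$.
2. A Borel prior $\pi$ on $L^2$. Its output is a draw $\hat f$ from the posterior proportional to $e^{-nL(f)/2}\pi(df)$.

The objects $\mathcal F,R,\pi$ may depend on $n$ and on all parameters of $\mathcal P$, but not on $T$ or the data.

The first type includes networks of any depth, width, sparsity and activation, with any weight or smoothness penalty. We account for data-driven tuning by allowing an arbitrary choice among several rules.

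**Remark 2.2.** Suppose $\mathcal F$ is bounded in $L^2$ and $\sup_{\mathcal F}\|\hat Tf-Tf\|_n=o_P(1/n)$. Then the learned and exact objectives differ uniformly by $o_P(1/n)$, so the DFIV output satisfies Definition 2.1 with probability tending to one. Our lower bounds therefore cover every sufficiently accurate Stage 1. They do not cover a coarse Stage 1, which changes the criterion.

## 3 Theoretical Analysis of Least Squares Rules

### 3.1 The Extended Link Condition

Let $\Pi_k$ be the orthogonal projection onto splines of resolution $k$. Assumption 3 of Kim et al. (2025) is the forward link condition
$$
\|T(f-\Pi_kf)\|\lesssim2^{-\gamma_1k}\|f-\Pi_kf\|. \tag{2}
$$
Their Assumption 6 is the extended reverse condition. For a certain $C^*>1$, it requires $\|Tf\|\gtrsim2^{-\gamma_0k}\|f\|$ whenever $f$ is a combination of $O(2^{kd})$ B-splines of resolution at most $\lceil C^*k\rceil$. Their optimality result for $p<2$ needs both conditions with $\gamma_0=\gamma_1$.

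**Proposition 3.1.** *These two conditions imply $\gamma_0\ge C^*\gamma_1$. In particular, $\gamma_0=\gamma_1$ is possible only if both are zero.*

There is therefore no conflict between that result and the lower bounds below.

### 3.2 Lower Bounds

For $N\ge1$ define
$$
K(N)=\big(\sqrt n\,N^{-(t+\gamma)/d}\big)^p,\qquad
B(N)=\Big(\frac{K(N)}n\Big)^{\frac t{t+\gamma}},\qquad
V(N)=\frac{N^{1+2\gamma/d}}n .
$$
Here $V(N)$ is the variance of fitting the first $N$ coefficients freely. Beyond these, the Besov ball has room for about $K(N)$ coefficients at the noise level. The quantity $B(N)$ is the full error they can cause if left unfitted.

Two values of $N$ matter:
$$
N_0=n^{\frac d{2s+2\gamma+d}},\qquad N_1=n^{\frac{d(pt+2\gamma)}{2(t+\gamma)(pt+2\gamma+d)}} .
$$
Using $pt=ps-d+pd/2$, substitution gives
$$
\begin{aligned}
&K(N_0)=N_0, && B(N_0)=n^{-\kappa_{\rm proj}}>V(N_0)=n^{-\frac{2s}{2s+2\gamma+d}},\\
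&K(N_1)=n^{\frac{pd}{2(pt+2\gamma+d)}}, && B(N_1)=V(N_1)=n^{-\kappa_{\rm LS}} .
\end{aligned} \tag{3}
$$
Since $B$ decreases and $V$ increases, $N_0<N_1$. Hence $\kappa_{\rm LS}<2s/(2s+2\gamma+d)$. The function $e$ is increasing and smaller than $t/(t+\gamma)$, so all inequalities in Table 1 are strict.

**Theorem 3.2** (least squares barrier). *There are $c,C>0$ such that the following holds for all large $n$, all $N\in[N_0,N_1]$ and all $1\le M\le n^c$. Given any $M$ least squares rules, there is $P\in\mathcal P$ under which, with probability at least $3/4$, each of the $M$ outputs satisfies*
$$
\|\hat f-f_{\rm str}\|^2\ge cM^{-C}B(N), \tag{4}
$$
*or else satisfies both*
$$
\|T(\hat f-f_{\rm str})\|^2\ge N/n\qquad\text{and}\qquad\|\hat f-f_{\rm str}\|^2\ge V(N). \tag{5}
$$
*Under $P$, the noise $\eta$ is standard Gaussian and the density of $(X,Z)$ lies in $[1/2,3/2]$. If $\gamma>d$, then $T$ also has maximal smoothness, with a constant independent of $n$.*

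All $M$ outputs fail together. Thus no selection among $n^{o(1)}$ architectures, penalties or priors improves the exponents, even if the selection uses $T$ and $f_{\rm str}$.

**Corollary 3.3.** *Every least squares rule satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E\|\hat f-f_{\rm str}\|^2\gtrsim n^{-\kappa_{\rm LS}} .
$$
*If its worst-case projected risk is at most $N/(4n)$ for some $N\in[N_0,N_1]$, then its worst-case full risk is $\Omega(B(N))$. In particular, a rule with projected risk $\widetilde O\big(n^{-\frac{2s+2\gamma}{2s+2\gamma+d}}\big)$ has full risk $\widetilde\Omega(n^{-\kappa_{\rm proj}})$.*

The first claim is Theorem 3.2 at $N=N_1$. For the second, Markov's inequality shows that (5) has probability at most $1/4$.

The hard distribution need not change with the sample size.

**Theorem 3.4** (failure at one distribution). *For each $n$, let $M_n=n^{o(1)}$ rules and a value $N\in[N_0,N_1]$ be given. There are a single $P\in\mathcal P$, with the properties listed in Theorem 3.2, and a subsequence of sample sizes along which the following holds with probability tending to one. Each output satisfies $\|\hat f-f_{\rm str}\|^2\ge n^{-o(1)}B(N)$ or (5).*

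### 3.3 Matching Upper Bounds

Choose levels $J$ and $\bar J$ with $2^{Jd}\asymp N$ and $2^{\bar Jt}\asymp\sqrt n$. Let $\mathcal V_J$ be the span of the wavelets of level at most $J$. Let $\mathcal G$ consist of the functions in the Besov unit ball with at most $\lceil K(N)\rceil$ nonzero coefficients, all at levels in $(J,\bar J]$.

**Theorem 3.5** (undersmoothed least squares). *Let $N\in[N_0,N_1]$, and let $\hat f$ minimize $L$ over $\mathcal V_J+\mathcal G$. For every $P\in\mathcal P$, with probability at least $1-C/n$,*
$$
\|T(\hat f-f_{\rm str})\|^2\lesssim\frac Nn\log n,\qquad\|\hat f-f_{\rm str}\|^2\lesssim B(N)\log n .
$$

Up to logarithms, the pairs $(N/n,B(N))$ with $N_0\le N\le N_1$ therefore form the Pareto frontier of least squares. The projected error is best at $N_0$ and the full error is best at $N_1$. Held-out Stage 2 loss estimates the projected error up to an additive constant, so tuning by that loss aims at the wrong end of the frontier for recovering $f_{\rm str}$.

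## 4 Separation with Fixed-feature and Optimal IV

Estimators that are linear in the outcomes have worst-case full risk $\Omega(n^{-\kappa_{\rm lin}})$ (Kim et al., 2025, Theorem 4.1). DFIV improves on this without any extended link condition.

**Proposition 4.1** (DFIV with a learned Stage 1). *Let $P\in\mathcal P$, let $|f_{\rm str}|\le C$, let $T$ have maximal smoothness, and take $m\asymp n$. Then the domain-restricted DFIV estimator of Kim et al. (2025, Theorem 3.1) satisfies*
$$
\mathbb E\|\hat f-f_{\rm str}\|^2\lesssim n^{-\kappa_{\rm proj}}\log n .
$$

To pass the barrier, Stage 2 must use $T$ differently. By Assumption 2, the functional $Tf\mapsto\langle f,\psi_{jl}\rangle$ has norm at most $C_T2^{\gamma j}$. It therefore has a representer $q_{jl}\in L^2$, a *dual instrument*, with
$$
\|q_{jl}\|\le C_T2^{\gamma j},\qquad\mathbb E[q_{jl}(Z)Y]=\langle f_{\rm str},\psi_{jl}\rangle .
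$$
For $j\le\bar J$, estimate this expectation by a median of means. Keep the estimate if its absolute value exceeds $2^{\gamma j+1}\tau$, where $\tau=C\sqrt{\log n/n}$ with $C$ large, and set all other coefficients to zero. This is the estimator of Donoho (1995), adapted to a random design.

**Proposition 4.2** (dual instruments). *For every $P\in\mathcal P$, with probability at least $1-1/n$, this estimator has projected error $\widetilde O(N_0/n)$ and full error $\widetilde O(n^{-\kappa_{\rm opt}})$.*

The estimator uses the same information as a least squares rule. The gap between $\kappa_{\rm LS}$ and $\kappa_{\rm opt}$ is therefore due to the criterion alone.

## 5 Proof Sketch of the Lower Bound

We give the target two components. The first consists of $K$ wavelets at hidden locations of one level, each at the noise level. Its image under $T$ has norm $b=\sqrt{K/n}$. The second is a single, much finer wavelet whose image has norm of order $b/100$. Since $p<2$, this spike fits in the Besov ball while having a far larger $L^2$ norm than the first component. We choose the instrument so that the two images are negatively correlated.

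Suppose the estimator leaves the first component unfitted. Its image then stays in the residual, and adding the true spike *increases* the loss. To make this useful for an unknown regularizer, we compare two problems at a time. If $f$ minimizes $L+R$ and $f'$ minimizes $L'+R$, then
$$
(L-L')(f)\le(L-L')(f').
$$
This is the usual monotonicity of proximal maps, and it does not involve $\mathcal F$ or $R$.

We apply the inequality twice. The first comparison is with an auxiliary problem whose operator does not reveal the hidden locations. It shows that the rule cannot fit the first component unless it incurs the variance of fitting the whole level, which is alternative (5). The second comparison is between two locations of the spike. It shows that, for a given noise realization, the rule recovers the spike for at most one location. This gives alternative (4).

## 6 Conclusion

For inhomogeneous targets, learned features improve on fixed features in IV regression, but least squares stops at the exponent $\kappa_{\rm LS}$. Reaching that exponent requires giving up optimal projected error. Reaching the minimax exponent requires a Stage 2 that uses the operator in some further way, for example through dual instruments.

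These are worst-case statements over the link class. Least squares can be optimal for special operators, such as wavelet-diagonal ones. We leave open the corresponding limits for a coarse Stage 1, for adversarial moment criteria, and for unbounded joint densities.

# Appendix

## A Construction of the Instruments

In Appendices A and B, sums over $(j,l)$ omit $(0,0)$. A *pattern of size $K$ at level $j\ge1$* is a unit vector $\omega=K^{-1/2}\mathbf 1_S$, where $S\subset I_j$ and $|S|=K$.

**Lemma A.1.** *There are orthonormal mean-zero functions $\phi_{jl}$ on $[0,1]^d$, and a mean-zero function $g_\omega$ for each pattern, with the following properties. If $\omega$ has size $K$ and level $j$, then:*

1. *$\|g_\omega\|\le2$ and $\langle g_\omega,\phi_{jl}\rangle=\omega_l$. Moreover, $g_\omega$ is orthogonal to all functions $\phi$ and $g$ of other levels.*
2. *$\|\phi_{jl}\|_\infty^2\lesssim|I_j|$ and $\|g_\omega\|_\infty^2\lesssim|I_j|/K$.*
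3. *$\|\phi_{jl}\|_\infty+\|g_\omega\|_\infty\lesssim2^{j\zeta}$ for a constant $\zeta\in[0,\gamma-d/2)$.*

*Proof.* Write $\phi_\omega=\sum_l\omega_l\phi_{jl}$. If $\gamma>d$, take $\phi_{jl}=\psi_{jl}$, $g_\omega=\phi_\omega$ and $\zeta=d/2$.

If $d/2<\gamma\le d$, let the $\phi_{jl}$ be distinct Rademacher functions of the first coordinate, which are independent random signs. Take $g_\omega=\operatorname{sign}(\phi_\omega)/\mathbb E|\phi_\omega|$ and $\zeta=0$. Since $\mathbb E\phi_\omega^4\le3$, Hölder's inequality gives $\mathbb E|\phi_\omega|\ge3^{-1/2}$, so $|g_\omega|\le2$. We have $\langle g_\omega,\phi_\omega\rangle=1$, so symmetry gives $\langle g_\omega,\phi_{jl}\rangle=K^{-1/2}$ for $l\in S$. The other inner products vanish by independence. ∎

A *block* $(J,K,\omega,i)$ consists of a pattern $\omega$ of size $K$ at level $J$ and an index $i\in I_{J'}$. Here $J'$ is the least integer greater than $J$ with
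$$
2^{(J'-J)(t+\gamma)}\ge K^{1/p-1/2}. \tag{6}
$$
The two sides of (6) are then of the same order.

For a small constant $c_0\le1$, put $\theta_{jl}(f)=c_02^{-\gamma j}\langle f,\psi_{jl}\rangle$, and let $\theta_j(f)$ be the vector at level $j$. Consider a finite or countable family of blocks, indexed by $h$, whose levels $J_h,J'_h$ are all distinct. Define
$$
\Lambda(x,z)=1+c_0\sum_{j,l}2^{-\gamma j}\psi_{jl}(x)\phi_{jl}(z)-c_0\sum_h2^{-\gamma J'_h}\psi_{J'_hi_h}(x)\,g_{\omega_h}(z).
$$

**Lemma A.2.** *For small enough $c_0$, the function $\Lambda$ is a density with uniform marginals and values in $[1/2,3/2]$. Its conditional expectation operator is*
$$
Tf=\int f+\sum_{j,l}\theta_{jl}(f)\phi_{jl}-\sum_h\theta_{J'_hi_h}(f)\,g_{\omega_h}, \tag{7}
$$
*and it satisfies*
$$
\tfrac12\|\theta(f)\|\le\Big\|Tf-\int f\Big\|\le3\|\theta(f)\|. \tag{8}
$$
*If $\gamma>d$, then $T:B^s_{p,q}\to B^{s+\gamma}_{p,q}$ is bounded. No constant depends on the blocks.*

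*Proof.* By Lemma A.1(3) and $J_h<J'_h$, both series in $\Lambda$ are absolutely bounded by $C\sum_j2^{j(d/2+\zeta-\gamma)}<\infty$. Each term has mean zero in $x$ and in $z$. This proves the first claim and (7).

The upper bound in (8) holds because the $g_{\omega_h}$ are orthogonal with norm at most $2$. The $\phi$-coefficients of $Tf$ form the vector $v=\theta-\sum_h\theta_{J'_hi_h}\omega_h$. This vector agrees with $\theta$ at every level $J'_h$, so $\|\theta-v\|\le\|v\|$. Bessel's inequality gives the lower bound.

Let $\gamma>d$. The diagonal part of (7) maps $B^s_{p,q}$ boundedly to $B^{s+\gamma}_{p,q}$. Block $h$ adds a term at level $J_h$. By (6), its contribution to the sequence defining the $B^{s+\gamma}_{p,q}$ norm is
$$
2^{J_h(t+\gamma)}K_h^{1/p-1/2}\,|\theta_{J'_hi_h}(f)|\le2^{J'_ht}\|f_{J'_h}\|_p .
$$
The levels are distinct, so taking $\ell^q$ norms completes the proof. ∎

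By (8), Assumption 2 holds. For any $f$ in the Besov unit ball, draw $(X,Z)\sim\Lambda$ and set $Y=Tf(Z)+\eta$ with independent $\eta\sim N(0,1)$. Then $\mathbb E[Y-f(X)\mid Z]=0$. This defines a member of $\mathcal P$ with $f_{\rm str}=f$.

## B Proof of Theorems 3.2 and 3.4

### B.1 The Exchange Inequality

The *restriction* of a rule to a Borel set $\mathcal A\subset L^2$ replaces $\mathcal F$ by $\mathcal F\cap\mathcal A$, or $\pi$ by $\pi(\cdot\mid\mathcal A)$. A restricted penalized rule has a measurable output. Indeed, the graph of $R$ has a countable dense subset in $L^2\times\mathbb R$, and the loss is continuous on $L^2$.

**Lemma B.1.** *Fix two losses $L,L'$. Let $f$ be the output of a rule for $L$. Let $f'$ be an independent output for $L'$, either of the same rule or of its restriction to $\mathcal A$. For $x>2$,*
$$
\mathbb P\big(f,f'\in\mathcal A,\ \ (L-L')(f)-(L-L')(f')\ge x/n\big)\le e^{-x/2}.
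$$

*Proof.* For a penalized rule, when $f,f'\in\mathcal A$, each output is feasible for the other problem. Adding the two optimality inequalities bounds the difference by $2/n$, so the event is empty.

For a posterior, the law of $(f,f')$ on $\mathcal A\times\mathcal A$ has density proportional to $e^{-n(L(f)+L'(f'))/2}$ with respect to $\pi\otimes\pi$. On the event, swapping $f$ and $f'$ multiplies this density by at least $e^{x/2}$. The swap preserves $\pi\otimes\pi$, and the swapped event has probability at most one. ∎

### B.2 Analysis of One Random Block

Fix a level $J\ge1$ and integers $1\le k\le K\le|I_J|\le n$. Let $J'$ be given by (6), and set
$$
b=\sqrt{K/n},\qquad a=b/100 .
$$
Let $T^\circ$ be an operator (7) whose blocks avoid the levels $J,J'$. Let $f^\circ$ be a function with no coefficients at those levels.

Fix $K$ disjoint groups in $I_J$, each of size $G=\lfloor|I_J|/K\rfloor$. Draw one index uniformly and independently from each group, and let $\omega$ be the resulting pattern. Independently, draw $i$ uniformly from $k$ fixed elements of $I_{J'}$, labelled $1,\dots,k$. Write
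$$
\beta(f)=\langle\omega,\theta_J(f)\rangle,\qquad\alpha_i(f)=\theta_{J'i}(f).
$$
Adding the block $(J,K,\omega,i)$ gives the operator $T_{\omega,i}f=T^\circ f-\alpha_i(f)g_\omega$. The target $f_{\omega,i}$ agrees with $f^\circ$ outside the levels $J,J'$, and satisfies
$$
\theta_J(f_{\omega,i})=b\,\omega,\qquad\theta_{J'}(f_{\omega,i})=a\,\mathbf 1_{\{i\}} .
$$
Assume that all these targets lie in the Besov unit ball. For $\rho\ge b$, call $f$ *accurate for $i$* if
$$
\|f-f_{\omega,i}\|\le1,\qquad\|\theta_J(f-f_{\omega,i})\|\le\rho,\qquad\|\theta_{J'}(f-f_{\omega,i})\|\le a/8 . \tag{9}
$$

**Proposition B.2.** *Apply any least squares rule to the problem $(T_{\omega,i},f_{\omega,i})$. Averaged over $(\omega,i)$, the probability that its output is accurate is at most*
$$
\frac1k+C\Big(\frac kK+\rho\sqrt{\frac n{|I_J|}}\Big).
$$

*Proof.* We may assume that $K$ exceeds a large constant. For a constant $C_1$, every accurate function belongs to
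$$
\mathcal A=\{f:\ \|f\|\le C_1,\ \|\theta_J(f)\|\le2\rho,\ \|\theta_{J'}(f)\|\le2a\},
$$
which does not depend on $(\omega,i)$. If $\mathcal F\cap\mathcal A=\emptyset$ or $\pi(\mathcal A)=0$, there is nothing to prove.

Realize all $k$ problems with the same pattern $\omega$, design and noise vector $\eta$. This is possible because $Z$ is uniform in each of them. Let $L_i$ and $\hat f_i$ be their losses and outputs.

We add an auxiliary problem with operator $T^\circ$ and responses $T^\circ f^\circ+2b\phi_\omega+\eta$. Let $\tilde L$ be its loss, and let $\tilde f$ be the output of the rule restricted to $\mathcal A$. Thus $\tilde f$ depends on $\omega$ only through the auxiliary responses. All outputs use independent randomization.

With $r_f=\eta+T^\circ(f^\circ-f)$, the losses are
$$
L_i(f)=\big\|r_f+b\phi_\omega+a\phi_{J'i}+(\alpha_i(f)-a)g_\omega\big\|_n^2,\qquad
\tilde L(f)=\|r_f+2b\phi_\omega\|_n^2 . \tag{10}
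$$

**Step 1: expansion of the losses.** Condition on $\omega$. Let $u$ be one of the $k+2$ functions $\phi_\omega,g_\omega,\phi_{J'1},\dots,\phi_{J'k}$, and let $\Lambda^\circ$ be the density of $T^\circ$. The quantity
$$
\sup_{\|f\|\le1}\big|\langle T^\circ f,u\rangle_n-\langle T^\circ f,u\rangle\big|
$$
is the $L^2(dx)$ norm of the centered sample mean of $u(Z)\Lambda^\circ(\cdot,Z)$. Its second moment is $O(1/n)$ because $\Lambda^\circ\le3/2$. The second moment of $\langle\eta,u\rangle_n$ is also $O(1/n)$. By Lemma A.1(2),
$$
\operatorname{Var}\langle u,g_\omega\rangle_n\lesssim\frac{|I_J|}{Kn}\le\frac1K .
$$

Fix a small absolute constant $\nu$, and recall that $nb^2=K$. By Chebyshev's inequality, outside an event of probability $Ck/K$, we have
$$
\big|\langle r_f,u\rangle_n-\langle T^\circ(f^\circ-f),u\rangle\big|\le\nu b,\qquad
\big|\langle u,g_\omega\rangle_n-\langle u,g_\omega\rangle\big|\le\nu
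$$
for all these $u$ and all $f\in\mathcal A$. By Lemma A.1(1), the inner product $\langle T^\circ(f^\circ-f),u\rangle$ equals $-\beta(f)$ for $u=\phi_\omega$ and $u=g_\omega$. It equals $-\alpha_i(f)$ for $u=\phi_{J'i}$. Also, $|\alpha_i-a|\le3a$ on $\mathcal A$.

Expanding (10) therefore gives, uniformly on $\mathcal A$,
$$
\begin{aligned}
L_i(f)&=\|r_f\|_n^2-2b\beta(f)+D_i(f)+c_i+O(\nu b^2),\\
\tilde L(f)&=\|r_f\|_n^2-4b\beta(f)+\tilde c+O(\nu b^2),
\end{aligned} \tag{11}
$$
where
$$
D_i=2(\alpha_i-a)(b-a-\beta)+\|g_\omega\|^2(\alpha_i-a)^2 .
$$
The numbers $c_i,\tilde c$ do not depend on $f$, and the implied constants are absolute.

**Step 2: the auxiliary output misses the pattern.** Write $\tilde\theta=\theta_J(\tilde f)$. Fix a group, and let $\mathbb E_l$ denote expectation given that its selected index is $l$. Changing this index from $l'$ to $l$ changes the auxiliary regression function by
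$$
\delta=2n^{-1/2}(\phi_{Jl}-\phi_{Jl'}).
$$
We have $\|\delta\|_\infty^2\lesssim|I_J|/n\le1$ and $\|\delta\|^2\le8/n$. Given the other indices, the likelihood ratio thus has second moment
$$
\big(\mathbb E\,e^{\delta(Z)^2}\big)^n\le(1+C/n)^n\le e^C .
$$
By Cauchy–Schwarz, $(\mathbb E_l|\tilde\theta_l|)^2\lesssim\mathbb E_{l'}\tilde\theta_l^2$. Averaging over $l'$ gives $(\mathbb E_l|\tilde\theta_l|)^2\lesssim\mathbb E\tilde\theta_l^2$.

Now sum over the $KG$ indices in the groups and use $\|\tilde\theta\|\le2\rho$:
$$
\mathbb E|\beta(\tilde f)|\le\frac1{G\sqrt K}\sum_l\mathbb E_l|\tilde\theta_l|
\lesssim\frac{\sqrt{KG}}{G\sqrt K}\Big(\sum_l\mathbb E\tilde\theta_l^2\Big)^{1/2}\lesssim\frac\rho{\sqrt G}.
$$
Since $b\sqrt G\asymp\sqrt{|I_J|/n}$, we have $|\beta(\tilde f)|\le b/4$ outside an event of probability $C\rho\sqrt{n/|I_J|}$. From now on we exclude the exceptional events of Steps 1 and 2.

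**Step 3: the actual outputs miss the pattern.** By (11), on $\mathcal A$,
$$
L_i-\tilde L=2(b+a-\alpha_i)\beta+E_i+c_i-\tilde c+O(\nu b^2),
$$
where $|E_i|\le6ab+36a^2\le0.07\,b^2$ and $0.99\,b\le b+a-\alpha_i\le1.03\,b$. If $\hat f_i\in\mathcal A$ and $\beta(\hat f_i)>b/2$, then for small $\nu$,
$$
(L_i-\tilde L)(\hat f_i)-(L_i-\tilde L)(\tilde f)\ge\big(0.99-0.515-0.14-O(\nu)\big)b^2\ge\frac K{4n}.
$$
Apply Lemma B.1 conditionally on the pattern, design and noise. Outside an event of probability $ke^{-K/8}$, every $\hat f_i\in\mathcal A$ satisfies $\beta(\hat f_i)\le b/2$.

**Step 4: at most one location is recovered.** Let $f$ be accurate for $i$ with $\beta(f)\le b/2$, and let $i'\ne i$. Then $|\alpha_i(f)-a|\le a/8$ and $|\alpha_{i'}(f)|\le a/8$. At $f$ we therefore have
$$
D_i-D_{i'}=(\alpha_i-\alpha_{i'})\Big[2(b-a-\beta)+\|g_\omega\|^2(\alpha_i+\alpha_{i'}-2a)\Big]\ge\frac{3a}4(b-7a)\ge\frac{ab}2 .
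$$
Suppose that $\hat f_i$ and $\hat f_{i'}$ are accurate for their respective indices and that the conclusion of Step 3 holds. Applying the last display to each of them and using (11), for small $\nu$,
$$
(L_i-L_{i'})(\hat f_i)-(L_i-L_{i'})(\hat f_{i'})\ge ab-O(\nu b^2)\ge\frac K{200\,n}.
$$
By Lemma B.1, this occurs for some pair with probability at most $k^2e^{-K/400}$.

Since $k\le K$, the exceptional probabilities in Steps 3 and 4 are $O(k/K)$. Outside all the exceptional events, at most one of the $k$ outputs is accurate. Averaging over $i$ proves the proposition. ∎

### B.3 Choice of Parameters

Let $N\in[N_0,N_1]$ and $\epsilon,w\in[n^{-c_1},1]$, for a small constant $c_1>0$. For a large constant $A$, let $J$ be the least level with $|I_J|\ge A\epsilon^{-2}N$. Set
$$
k=\lceil3/\epsilon\rceil,\qquad\rho=2\sqrt{N/n},\qquad K=\Big\lfloor\big(w\sqrt n\,2^{-J(t+\gamma)}\big)^p\Big\rfloor .
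$$

By (3), $K(N)\ge K(N_1)$, which is a positive power of $n$. Also $N_1\le\sqrt n$, because $V(N_1)\le1$ and $2\gamma>d$. Hence, for small $c_1$ and large $n$,
$$
K\asymp w^p\epsilon^{2p(t+\gamma)/d}K(N),\qquad k/K=o(\epsilon),\qquad|I_J|\le n .
$$
For large $A$ we have $2^{Jd}\ge N$, so $K\le K(N)\le N\le|I_J|$ and $b\le\rho$. The bound in Proposition B.2 is then at most $\epsilon$.

The block contributes two entries to the sequence defining the Besov norm of the target. By (6), they are
$$
c_0^{-1}2^{J(t+\gamma)}K^{1/p}n^{-1/2}\asymp w\qquad\text{and}\qquad c_0^{-1}2^{J'(t+\gamma)}a\asymp w. \tag{12}
$$

Suppose an output is not accurate. There are three cases.

- If the first condition in (9) fails, the full error exceeds $1\ge B(N)$.
- If the second fails, (8) shows that the projected error is at least $\rho^2/4=N/n$. The full error is at least $2^{2\gamma J}\rho^2\ge V(N)$.
- If the third fails, the full error is at least $2^{2\gamma J'}a^2/64$. By (12), this is of order $w^{2\gamma/(t+\gamma)}(K/n)^{t/(t+\gamma)}$.

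Thus every inaccurate output satisfies (5) or
$$
\|\hat f-f_{\rm str}\|^2\ge c\,(w\epsilon)^CB(N). \tag{13}
$$

### B.4 Completing the Proofs

*Proof of Theorem 3.2.* Use a single block, with $f^\circ=0$ and $\epsilon=1/(4M)$. Take $w$ to be a constant small enough that (12) places the target in the unit ball. By Proposition B.2 and a union bound, the probability that some output is accurate is at most $1/4$ on average over $(\omega,i)$. The same bound therefore holds for some fixed $(\omega,i)$. Section B.3 gives (4) or (5) for each output, and Lemma A.2 gives the remaining claims. ∎

*Proof of Theorem 3.4.* We superpose independent blocks, as is usual for individual lower bounds (Antos et al., 2000). Choose sample sizes $n_h\ge\exp(2^h)$. For each $h$, build a random block for sample size $n_h$ as in Section B.3, with
$$
\epsilon_h=2^{-h}/M_{n_h},\qquad w_h=2^{-h}w .
$$
Both parameters are $n_h^{-o(1)}$. Take each $n_h$ large enough that Section B.3 applies and $J_h>J'_{h-1}$.

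Let $T$ contain all the blocks, and let $f_{\rm str}$ be the sum of their target components. By (12) and Lemma A.2, every realization lies in $\mathcal P$ when the constant $w$ is small.

Let $Q_h$ be the conditional probability, given all blocks, that some output at sample size $n_h$ is accurate for block $h$. Conditioning on the other blocks fixes a pair $(T^\circ,f^\circ)$ to which Proposition B.2 applies. Hence $\mathbb EQ_h\le2^{-h}$, and $Q_h\to0$ for almost every realization. Fix one such realization and apply (13). ∎

## C Proofs of Upper Bounds

Since $\|f_j\|\le\|f_j\|_p$, for every level $j$ we have
$$
\|f\|^2\le2^{2\gamma j}\|f\|_{-\gamma}^2+C2^{-2tj}\|f\|_{B^s_{p,q}}^2 .
$$
Optimizing over $j$ gives the stability inequality
$$
\|f\|\lesssim\|f\|_{-\gamma}^{t/(t+\gamma)}\qquad\text{whenever }\|f\|_{B^s_{p,q}}\lesssim1. \tag{14}
$$
The bounded density also gives $\|Tf\|_\infty\le C_T\|f\|$.

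### C.1 Proof of Theorem 3.5

Write $K=\lceil K(N)\rceil$ and $\tau^2=C\log n/n$ with $C$ large.

**Comparison of norms.** By Bessel's inequality, the vector $v(z)=(T\psi_{jl}(z))_{j\le\bar J,\,l\in I_j}$ has norm at most $C_T$. Its dimension is polynomial in $n$. Let $\Sigma=\mathbb E\,v(Z)v(Z)^\top$. The matrices
$$
(\Sigma+\tau^2I)^{-1/2}\big(v(z_i)v(z_i)^\top+\tau^2I\big)(\Sigma+\tau^2I)^{-1/2}
$$
are independent and positive semidefinite, with mean $I$ and norm $O(\tau^{-2})$.

The matrix Chernoff inequality (Tropp, 2012) states that an average of $n$ such matrices, of dimension $D$ and norm at most $H$, has spectrum in $[1/2,2]$ except with probability $2De^{-cn/H}$. With Assumption 2, this shows that with probability at least $1-1/n$,
$$
c\|h\|_{-\gamma}^2-\tau^2\|h\|^2\le\|Th\|_n^2\le C\|h\|_{-\gamma}^2+\tau^2\|h\|^2\qquad\text{for all }h\in\mathcal V_{\bar J}. \tag{15}
$$
Since $V(N)\le1$, we have $2^{2\gamma J}\tau^2\lesssim(\log n)/N\to0$. Therefore, for large $n$,
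$$
\tau^2\|\ell\|^2\le\tfrac c2\|\ell\|_{-\gamma}^2\qquad\text{for all }\ell\in\mathcal V_J. \tag{16}
$$

**Approximation.** Decompose $f_{\rm str}=\ell^*+g^*+r^*$ into levels $j\le J$, $J<j\le\bar J$ and $j>\bar J$. Then $\|r^*\|+\|Tr^*\|_\infty\lesssim n^{-1/2}$.

The sequence $(2^{-\gamma j}\langle g^*,\psi_{jl}\rangle)$ has $\ell^p$ quasi-norm $O(2^{-J(t+\gamma)})$. Let $g_0\in\mathcal G$ keep the coefficients of $g^*$ that correspond to its $K$ largest entries. The $j$th largest entry of a sequence is at most $j^{-1/p}$ times its $\ell^p$ quasi-norm, so
$$
\|g^*-g_0\|_{-\gamma}^2\lesssim K^{1-2/p}\,2^{-2J(t+\gamma)}\lesssim K/n .
$$
By (15), we can write $y=T(\ell^*+g_0)+u+\eta$ with $\|u\|_n^2\lesssim K\log n/n$.

**The sparse part.** Write $\hat f=\hat\ell+\hat g$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the evaluations of $T\mathcal V_J$, and let $\Pi^\perp=I-\Pi$. Then $\hat g$ minimizes $\|\Pi^\perp(y-Tg)\|_n$ over $\mathcal G$. For $h=\hat g-g_0$, this gives
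$$
\|\Pi^\perp Th\|_n^2\le2\langle u+\eta,\Pi^\perp Th\rangle_n .
$$

Given the design, $\Pi^\perp Th$ lies in one of $n^{O(K)}$ fixed subspaces of dimension at most $2K$. The projection of $\eta$ on a fixed $D$-dimensional subspace has squared Euclidean norm $O(D+x)$ except with probability $e^{-x}$ (Hsu et al., 2012). By a union bound, outside an event of probability $2/n$,
$$
\|\Pi^\perp Th\|_n^2\lesssim\frac{K\log n}n,\qquad\|\Pi\eta\|_n^2\lesssim\frac Nn .
$$

At the design points, $\Pi^\perp Th=T(h-\ell)$ for some $\ell\in\mathcal V_J$. The functions $h$ and $\ell$ occupy different levels, and $\|h\|\lesssim1$. Hence (15) and (16) give
$$
\|T(h-\ell)\|_n^2\ge c\|h\|_{-\gamma}^2-C\tau^2 .
$$
It follows that $\|h\|_{-\gamma}^2$ and $\|\hat g-g^*-r^*\|_{-\gamma}^2$ are $O(K\log n/n)$. The second function has bounded Besov norm, so (14) yields
$$
\|\hat g-g^*-r^*\|^2\lesssim B(N)\log n .
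$$

**The free part.** At the design points, $T(\hat\ell-\ell^*)=\Pi(u+\eta-Th)$. By (15), (16) and $K\lesssim N$,
$$
\|\hat\ell-\ell^*\|_{-\gamma}^2\lesssim\frac{N\log n}n,\qquad
\|\hat\ell-\ell^*\|^2\le2^{2\gamma J}\|\hat\ell-\ell^*\|_{-\gamma}^2\lesssim V(N)\log n .
$$
For $N\le N_1$ we have $V(N)\le B(N)$. Adding the two parts gives the full error bound, and Assumption 2 gives the projected bound. ∎

### C.2 Proof of Proposition 4.1

Take splines of order larger than $\gamma$. If $h$ is orthogonal to the splines of resolution $k$, Jackson's inequality gives
$$
|\langle h,\varphi\rangle|=|\langle h,\varphi-\Pi_k\varphi\rangle|\lesssim2^{-\gamma k}\|h\|\,\|\varphi\|_{H^\gamma}.
$$
Thus Assumption 2 implies (2) with $\gamma_1=\gamma$.

Under (2), subgaussian noise, a bounded target, maximal smoothness and $m\asymp n$, Theorem 3.1 of Kim et al. (2025) gives
$$
\mathbb E\|T(\hat f-f_{\rm str})\|^2\lesssim n^{-\frac{2s+2\gamma}{2s+2\gamma+d}}\log n .
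$$
Their clipping and domain restriction ensure that $\|\hat f\|_{B^s_{p,q}}\lesssim1$. Assumption 2, (14) and Jensen's inequality now give the claim. ∎

### C.3 Proof of Proposition 4.2

Since $\mathbb E[Y^2\mid Z]\lesssim1$, the variance of $q_{jl}(Z)Y$ is $O(2^{2\gamma j})$. For variables of variance $\sigma^2$, a median of means has error $O(\sigma\sqrt{\log(1/\delta)/n})$ except with probability $\delta$ (Lugosi and Mendelson, 2019). There are polynomially many coefficients. Hence, with probability at least $1-1/n$, every estimate at level $j\le\bar J$ has error at most $2^{\gamma j}\tau$.

After thresholding, each error is at most $3\min(|\langle f_{\rm str},\psi_{jl}\rangle|,2^{\gamma j}\tau)$. Therefore
$$
2^{-2\gamma j}\|(\hat f-f_{\rm str})_j\|^2\lesssim\min\big\{2^{jd}\tau^2,\ \ \tau^{2-p}2^{-jp(t+\gamma)},\ \ 2^{-2j(t+\gamma)}\big\}.
$$
Levels above $\bar J$ contribute $O(1/n)$ to both errors.

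The minimum switches from the first term to the second at $2^j=\tau^{-1/(s+\gamma+d/2)}$, and from the second to the third at $2^j=\tau^{-1/(t+\gamma)}$. It is largest at the first of these points, which gives the projected bound. After multiplication by $2^{2\gamma j}$, it is largest at one of the two points, where its values are $\tau^{4s/(2s+2\gamma+d)}$ and $\tau^{2t/(t+\gamma)}$. Summing over $O(\log n)$ levels gives the full bound. ∎

## D Proof of Proposition 3.1

Let $r$ be the degree of the splines, and put $k'=\lceil C^*k\rceil$ with $k$ large. Consider the cube $[0,(4r+2)2^{-k'}]^d$. It contains the supports of $(3r+2)^d$ linearly independent B-splines of resolution $k'$. Its interior meets the supports of only $(3r+1)^d$ B-splines of resolution $k'-1$.

Some nonzero combination $f$ of the former is therefore orthogonal to all splines of resolution $k'-1$. It uses a bounded number of B-splines, so both link conditions apply to it:
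$$
2^{-\gamma_0k}\|f\|\lesssim\|Tf\|\lesssim2^{-\gamma_1(k'-1)}\|f\| .
$$
Letting $k\to\infty$ gives $\gamma_0\ge C^*\gamma_1$. ∎
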